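# MINIMAX LINEAR ESTIMATION IN A MULTIVARIATE WHITE NOISE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $f(0)$ under squared error loss from white noise observations on $\mathbb R^d$, assuming that $\nabla f$ is Lipschitz in the Euclidean norm. The linear minimax kernel, found by Zhao for $d=1$, is determined for every $d$. It is a radial quadratic spline with infinitely many knots, all obtained from one analytic function whose Taylor coefficients are given by a recursion. Relative to this kernel, the efficiency of the best Epanechnikov kernel decreases strictly with $d$, from 99% to a limit of 25%. A kernel made of two parabolic arcs is more than 99% efficient in every dimension.

*AMS subject classifications.* Primary 62G07; secondary 62C20, 41A44.

*Key words and phrases.* White noise model, linear minimax estimation, Epanechnikov kernel, Fuller's problem.

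## 1. Introduction

Suppose that we observe
$$dY(x)=f(x)\,dx+\sigma\,dW(x),\qquad x\in\mathbb R^d,$$
where $W$ is standard Gaussian white noise and $f$ lies in
$$\mathscr F_M=\{f\in L_2(\mathbb R^d)\cap C^1(\mathbb R^d):\ |\nabla f(x)-\nabla f(y)|\le M|x-y|\text{ for all }x,y\}.$$
Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ will denote the $L_2$ norm. A kernel $\psi\in L_2$ defines the linear estimator $\int\psi\,dY$ of $f(0)$, with maximum risk
$$\rho(\psi)=\sup_{f\in\mathscr F_M}\big(f(0)-\langle\psi,f\rangle\big)^2+\sigma^2\|\psi\|^2 .$$
We seek the kernel that attains the linear minimax risk $\mathscr M=\inf_\psi\rho(\psi)$. The efficiency of any other kernel is $\mathscr M/\rho(\psi)$.

Ibragimov and Khas'minskii (1984) and Donoho and Liu (1991) reduced such questions to a deterministic extremal problem. For $d=1$, Zhao (1997) solved that problem for $\mathscr F_M$. She deduced that the Epanechnikov kernel is 99% efficient, confirming a conjecture of Sacks and Ylvisaker (1981). Closely related one-dimensional problems were treated by Fuller (1960), Gabushin (1968) and Leonov (1997), and the case of a boundary point by Gao (2018).

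In several dimensions, exact results are available for larger classes, which restrict only the Taylor remainder at the point of estimation. For such a class Fan, Gasser, Gijbels, Brockmann and Engel (1997) showed that the spherical Epanechnikov kernel is asymptotically linear minimax in regression. Young (2026) found the exact minimax risk as $d\to\infty$ when the condition on the gradient is imposed only with $y=0$. Under a global bound on the Hessian, Imbens and Wager (2019) computed minimax linear weights numerically. We know of no earlier exact solution for $\mathscr F_M$ with $d\ge2$.

Theorem 3 gives the solution for all $d$, and its case $d=1$ is Zhao's main theorem. In Section 3 we obtain the linear minimax estimator and its risk, and we find the minimax risk among all estimators as $d\to\infty$. In Section 4 we show that the near optimality of the Epanechnikov kernel does not survive in high dimension, and we give a simple replacement for it.

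## 2. Main results

The extremal problem to be solved is
$$\inf\{\|f\|^2:\ f\in\mathscr F_M,\ f(0)=b\},\qquad b>0.\tag{1}$$
Throughout, $r=4/(d+4)$, and $\omega=2\pi^{d/2}/\Gamma(d/2)$ is the area of the unit sphere. Let $\mathscr G$ be the set of even $C^1$ functions on $\mathbb R$ whose derivative is 1-Lipschitz. One member of $\mathscr G$ is
$$g_1(u)=\begin{cases}1-u^2/2,&|u|\le1,\\ (2-|u|)_+^2/2,&|u|\ge1.\end{cases}$$
Put
$$J_d=\inf\Big\{\int_0^\infty g^2(u)\,u^{d-1}du:\ g\in\mathscr G,\ g(0)=1\Big\}.\tag{2}$$
We begin with existence and symmetry.

**Theorem 1.** *Problem (2) has a unique minimizer $g_0$. For $b=M=1$, the unique minimizer of (1) is $f_0(x)=g_0(|x|)$.*

*Proof.* (i) *Existence.* The function $g_1$ shows that $J_d<\infty$. Every $g\in\mathscr G$ has $g'(0)=0$, so $\{g\in\mathscr G:g(0)=1\}$ is compact under locally uniform convergence. By Fatou's lemma the infimum is attained.

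(ii) *Reduction to one variable.* For unit vectors $\theta,\theta'$ and $\lambda=(1+\theta\cdot\theta')/2$,
$$|u\theta-v\theta'|^2=\lambda(u-v)^2+(1-\lambda)(u+v)^2 .$$
If $g\in\mathscr G$, then $g'$ is odd, so $|g'(u)\pm g'(v)|\le|u\pm v|$. Hence $|g'(u)\theta-g'(v)\theta'|\le|u\theta-v\theta'|$. This says that $g(|x|)$ has a 1-Lipschitz gradient.

Conversely, let $f\in\mathscr F_1$, and let $\bar f(u)$ be the average of $f(u\theta)$ over the unit sphere. Then $\bar f\in\mathscr G$ and $\bar f(0)=f(0)$. By Jensen's inequality, $\|f\|^2\ge\omega\int_0^\infty\bar f^2u^{d-1}du$. Thus $f_0$ solves (1).

(iii) *Uniqueness.* Each problem minimizes a strictly convex functional over a convex set. □

The dependence on $b$ and $M$ follows from the usual renormalization [Donoho and Low (1992)].

**Lemma 1.** *The minimizer of (1) is $bf_0(\sqrt{M/b}\,x)$, and the minimum is $\omega J_d\,b^{2/r}M^{-d/2}$.*

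*Proof.* The map $f\mapsto bf(\sqrt{M/b}\,\cdot)$ is a bijection between the two constraint sets. It multiplies $\|f\|^2$ by $b^{2+d/2}M^{-d/2}$. □

We next give a criterion for recognizing $g_0$. It is a sufficient condition of the kind associated with Pontryagin's maximum principle. Call a function $K$ on $[0,R]$ a *profile* if $K'$ is Lipschitz, $K(0)=1$, $K'(0)=K(R)=0$, and
$$K''p=-|p|\ \text{ a.e.},\qquad\text{where }\ p(u)=\int_u^R(s-u)K(s)s^{d-1}ds.\tag{3}$$
We extend $K$ by zero beyond $R$ and then evenly. The extension may have a corner at $R$.

**Theorem 2.** *Let $K$ be a profile and $N=\int_0^RK^2u^{d-1}du$. Then*
$$\int_0^RKu^{d-1}du=\frac Nr,\qquad \int_0^R\big(g(0)-g\big)Ku^{d-1}du\le\frac{dN}4\quad\text{for all }g\in\mathscr G.\tag{4}$$
*Moreover $N\le J_d$. If $K\in\mathscr G$, then $K=g_0$.*

*Proof.* (i) We have $p''=Ku^{d-1}$ and $p(R)=p'(R)=0$. Also $K''p'=-|p|'$ a.e. Integrating by parts in two ways gives
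$$-\frac{dN}2=\int_0^RuK'p''=-\int_0^RK'p'+\int_0^Ru\,|p|'=-2\int_0^R|p|.$$
So $\int|p|=dN/4$.

(ii) For $g\in\mathscr G$ we have $g(0)-g(s)=-\int_0^s(s-u)g''(u)\,du$. By Fubini's theorem,
$$\int_0^R\big(g(0)-g\big)Ku^{d-1}du=-\int_0^Rg''p\le\int_0^R|p|.$$
The same computation with $K$ in place of $g$ gives equality, by (3). Together with (i), this proves both parts of (4).

(iii) If $g(0)=1$, then (ii) yields $N\le\int_0^R gKu^{d-1}du$. The Cauchy–Schwarz inequality gives $N\le\int_0^\infty g^2u^{d-1}du$, so $N\le J_d$. The last assertion follows from uniqueness in Theorem 1. □

It remains to construct a profile without a corner. Its knots will be values of one analytic function, which we now define. Let
$$\gamma=\Big(\frac{\sqrt{33}-5}2\Big)^{1/2},\qquad q=\frac{1-\gamma}{1+\gamma}=0.24212\ldots,\qquad\gamma_n=\frac{1-q^n}{1+q^n}.$$
Since $\gamma_n=\tanh(n\operatorname{artanh}\gamma)$, the addition formulas give
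$$4\gamma_1-6\gamma_2+4\gamma_3-\gamma_4=\frac{16\gamma^5(\gamma^4+5\gamma^2-2)}{(1+\gamma^2)(1+3\gamma^2)(1+6\gamma^2+\gamma^4)}=0\tag{5}$$
and
$$\delta:=3\gamma_1-3\gamma_2+\gamma_3=\frac{2\gamma^3(5\gamma^2-1)}{(1+\gamma^2)(1+3\gamma^2)}=0.1347\ldots.$$
For $n\ge2$ put
$$D_n=\delta+\gamma_n-3\gamma_{n+1}+3\gamma_{n+2}-\gamma_{n+3}=\delta+2\sum_{j\ge1}(-1)^jq^{nj}(1-q^j)^3 .$$
Then $|D_n-\delta|\le2q^2/(1-q^2)<0.125$. So the $D_n$ are bounded, and bounded away from zero.

The dimension enters through the polynomials
$$w(s)=(1-s)^{d-1},\qquad H(x,y)=\int_y^x(x-s)(s-y)^2w(s)\,ds.$$
For $\varphi$ analytic with $\varphi(0)=0$, let
$$A\varphi(z)=\sum_{j\ge0}(-1)^j\Big[H\big(\varphi(z),\varphi(q^{j+1}z)\big)-H\big(\varphi(z),\varphi(q^jz)\big)\Big].\tag{6}$$
Writing $[z^k]$ for the coefficient of $z^k$, define
$$\Phi(z)=\sum_{n\ge1}a_nz^n,\qquad a_1=1,\qquad a_n=-\frac3{D_n}\,[z^{n+3}]\,A\Big(\sum_{i<n}a_iz^i\Big)\quad(n\ge2).\tag{7}$$
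For example, $a_2=(d-1)/10$.

**Lemma 2.** *The series (7) converges near $0$ and satisfies $A\Phi=0$ there.*

*Proof.* (i) *The formal solution.* Note that $\sum_{j\ge0}(-1)^j(q^{n(j+1)}-q^{nj})=-\gamma_n$. Thus a monomial $x^iy^k$ of $H$ contributes $\varphi^i\,T(\varphi^k)$ to $A\varphi$, where $T$ is the linear map $z^n\mapsto-\gamma_nz^n$. Moreover, $H(x,y)$ is $(x-y)^4/12$ plus terms of degree at least 5.

Let $\varphi=z+\sum_{n\ge2}c_nz^n$. By (5), $A\varphi$ has no terms of degree less than 5. The coefficient $c_n$ first appears in $[z^{n+3}]A\varphi$. It does so linearly, through the polynomial $(x-y)^3(x^n-y^n)/3$, and its factor is $D_n/3$. Therefore $A\varphi=0$ as a formal series exactly when the $c_n$ obey (7).

(ii) *Convergence.* Let $\mathscr B_k$ be the Banach space of real series $\sum_{n\ge k}c_nz^n$ with norm $\sum|c_n|$. This norm is submultiplicative, and $T$ is bounded in it. The function $H_\eta(x,y)=\eta^{-4}H(\eta x,\eta y)$ is a polynomial in $(\eta,x,y)$, with $H_0=(x-y)^4/12$. Define $A_\eta$ by (6) with $H_\eta$ in place of $H$.

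By (i), $(\eta,\chi)\mapsto A_\eta(z+\chi)$ is a continuous polynomial map from $\mathbb R\times\mathscr B_2$ to $\mathscr B_5$, and it vanishes at $(0,0)$. Its derivative in $\chi$ at that point sends $z^n$ to $D_nz^{n+3}/3$, and so is an isomorphism. By the implicit function theorem there are $\eta>0$ and $\varphi\in z+\mathscr B_2$ with $A_\eta\varphi=0$. Then $\eta\varphi(z/\eta)$ is annihilated by $A$ for $|z|\le\eta$. By (i), it equals $\Phi$. □

To see what $\Phi$ describes, suppose that it has been continued analytically to a real interval $[0,\zeta)$, with $0<\Phi(qz)<\Phi(z)<1$ for $0<z<\zeta$. For $0<z<\zeta/q$ put $t_j=\Phi(q^jz)$, $j\ge1$. If $z<\zeta$, also put $t_0=\Phi(z)$.

Define $C^1$ functions $G_z$ and $P_z$ on $[0,1]$ by $G_z(0)=G_z'(0)=0$ and
$$G_z''=(-1)^j\text{ on }(t_{j+1},t_j)\ \ (j\ge1),\qquad G_z''=1\text{ on }(t_1,1),\qquad P_z(t)=\int_0^t(t-s)w(s)G_z(s)\,ds .$$
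On $[0,t_1]$ we have $G_z=-G_{qz}$ and $P_z=-P_{qz}$. Expanding $G_z$ in the functions $(s-t_j)_+^2$ gives, for $t\ge t_1$,
$$2P_z(t)=H(t,t_1)+\sum_{j\ge1}(-1)^j\big[H(t,t_{j+1})-H(t,t_j)\big].\tag{8}$$
This is a polynomial in $t$ whose coefficients are analytic in $z\in(0,\zeta/q)$. In particular $2P_z(t_0)=A\Phi(z)$.

Call $\zeta$ *admissible* if the continuation just described exists and, for all $0<z<\zeta$,
$$P_z=0,\qquad P_z'>0,\qquad G_z>0,\qquad G_z'>0\tag{9}$$
at the point $t_0$.

**Lemma 3.** *There is a largest admissible number $Z$, and it is finite. As $z\uparrow Z$, $\Phi(z)\to1$ and $G_z'(t_0)$ tends to a positive limit. For $0<z<Z$,*
$$G_z''=-\operatorname{sgn}P_z\quad\text{a.e. on }(0,t_0).\tag{10}$$

*Proof.* (i) *Small $\zeta$ are admissible.* Lemma 2 gives $P_z(t_0)=0$ for small $z$. As $z\downarrow0$, $t_j/z\to q^j$. Hence $G_z''(zy)$ converges a.e. on $(0,1)$ to the function equal to $(-1)^j$ on $(q^{j+1},q^j)$. The integral of this function against $y^{n-1}$ is $\gamma_n/n$. By dominated convergence,
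$$\frac{G_z'(t_0)}z\to\gamma_1,\qquad\frac{G_z(t_0)}{z^2}\to\gamma_1-\frac{\gamma_2}2=\frac{\gamma^3}{1+\gamma^2},\qquad\frac{P_z'(t_0)}{z^3}\to\frac\delta6 .$$
All three limits are positive.

(ii) *One arc.* Let $\zeta$ be admissible and $0<z<\zeta/q$. Apply (9) to $qz$. It shows that at $t_1$ we have $P_z=0$, while $P_z'$, $G_z$ and $G_z'$ are negative.

On $[t_1,1]$ the function $G_z'$ is strictly increasing. So $G_z$ decreases until $G_z'$ vanishes and increases afterwards. It has at most one zero; this zero lies after the zero of $G_z'$, and $G_z$ is positive beyond it. Now $P_z''=wG_z$ with $w>0$ on $(t_1,1)$. The same reasoning therefore passes from $G_z$ to $P_z'$, and then from $P_z'$ to $P_z$.

Thus $P_z$ has at most one zero in $(t_1,1]$. If it has one, then $P_z<0$ between $t_1$ and that zero, and (9) holds at the zero. In particular, $P_z<0$ on $(t_1,t_0)$ when $z<\zeta$. Applying this to $qz,q^2z,\ldots$ proves (10).

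(iii) *Finiteness.* Let $Z$ be the supremum of the admissible numbers, and suppose that $Z=\infty$. The points $s_k=\Phi(q^{-k})$ increase to some $s\le1$. The functions $(-1)^kG_{q^{-k}}$ on $[0,s_k]$ extend one another. They define a function $G\in C^1[0,s]$ with $|G''|=1$ a.e. The corresponding $P$ vanishes at every $s_k$, so $P(s)=P'(s)=0$.

Hence $P'G-PG'$ vanishes at both $0$ and $s$. But by (10),
$$(P'G-PG')'=wG^2+|P|,$$
which has a positive integral. This contradiction shows that $Z<\infty$. By uniqueness of analytic continuation, $Z$ is itself admissible.

(iv) *The endpoint.* Let $t^*$ be a limit point of $\Phi(z)$ as $z\uparrow Z$. Then $t^*\ge\Phi(qZ)$, and by (8) and (9), $P_Z(t^*)=0$ and $P_Z'(t^*)\ge0$. Since $P_Z'<0$ at $\Phi(qZ)$, we have $t^*>\Phi(qZ)$. By (ii), $t^*$ is unique and (9) holds there with $z=Z$.

If $t^*<1$, the analytic implicit function theorem, applied to this simple root of (8), continues $\Phi$ beyond $Z$. All the strict inequalities persist by continuity, which contradicts the definition of $Z$. So $t^*=1$, and $G_z'(t_0)\to G_Z'(1)>0$. □

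We do not assert that the series (7) converges on all of $[0,Z)$. By part (ii), however, $\Phi(z)$ is the only root in $(\Phi(qz),1)$ of the polynomial (8), whose coefficients involve only $\Phi(qz),\Phi(q^2z),\ldots$. Every value of $\Phi$ is therefore obtained from the series by solving finitely many polynomial equations.

We can now write down $f_0$.

**Theorem 3.** *Let $d\ge1$. The equation*
$$\sum_{j\ge0}(-1)^j\Phi(q^j\tau)=\frac12\tag{11}$$
*has exactly one root $\tau\in(0,Z)$. Put $\lambda_0=0$ and $\lambda_k=1-\Phi(q^{k-1}\tau)$ for $k\ge1$, and let*
$$R=\Big(\frac12\sum_{k\ge1}(-1)^k(\lambda_k^2-\lambda_{k-1}^2)\Big)^{-1/2},\qquad l_k=R\lambda_k .$$
*Then $0=l_0<l_1<l_2<\cdots\uparrow R<\infty$, and*
$$f_0(x)=1+\int_0^{|x|}\Big(\int_0^t\sum_{k\ge1}(-1)^kI_{[l_{k-1},l_k)}(s)\,ds\Big)dt,$$
$$J_d=\frac4{d(d+1)(d+2)(d+4)}\sum_{k\ge1}(-1)^k\big(l_k^{d+2}-l_{k-1}^{d+2}\big).$$

*Proof.* (i) Since $G_z'(t_0)=\sum_{j\ge0}(-1)^j(t_j-t_{j+1})$, we have
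$$2\sum_{j\ge0}(-1)^j\Phi(q^jz)=t_0+G_z'(t_0).$$
This continuous function tends to $0$ as $z\downarrow0$. By Lemma 3 it tends to a limit greater than 1 as $z\uparrow Z$. So (11) has a root $\tau$.

(ii) Take $z=\tau$. Let $G=G_\tau$ on $[0,t_0]$, and continue $G$ as a $C^1$ function with $G''=-1$ on $(t_0,1)$. Let $P(t)=\int_0^t(t-s)w(s)G(s)\,ds$.

By (11), $G'(t)=1-t$ on $[t_0,1]$. Together with (9), this shows that $G$, $P'$ and $P$ are positive on $(t_0,1]$. Using (10), we conclude that
$$G'(1)=0,\qquad G(1)>0,\qquad G''=-\operatorname{sgn}P\ \text{ a.e. on }(0,1).$$

(iii) We have $G''(1-\lambda)=(-1)^k$ for $\lambda\in(\lambda_{k-1},\lambda_k)$. Hence $G(1)=\int_0^1\lambda\,G''(1-\lambda)\,d\lambda=R^{-2}$, and in particular $R$ is well defined. Put
$$K(u)=R^2G(1-u/R),\qquad 0\le u\le R .$$
Then $K(0)=1$ and $K'(0)=K(R)=K'(R)=0$. The function $p$ in (3) is $R^{d+3}P(1-u/R)$. So $K$ is a profile belonging to $\mathscr G$, and Theorem 2 gives $K=g_0$. This is the stated formula for $f_0$. By (4) and two integrations by parts,
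$$J_d=r\int_0^Rg_0u^{d-1}du=\frac r{d(d+1)}\int_0^Rg_0''\,u^{d+1}du,$$
which is the stated formula for $J_d$.

(iv) Every root of (11) produces the same function $g_0$, and hence the same $R$ and the same knots. Since $\tau=\lim_k q^{1-k}(1-l_k/R)$, the root is unique. □

When $d=1$, (5) gives $\Phi(z)=z$. Then $\tau=(1+q)/2$ and $l_1=\sqrt{1+q^2}=1.0288\ldots$, which is Zhao's constant $k_0$. Also $R=2l_1/(1-q)=2.715\ldots$; the value 2.699 in her paper results from truncating $k_0$ to 1.028. Her proof uses the fact that the tail of $g_0$ is a shifted and rescaled copy of $g_0$. The weight $u^{d-1}$ removes the translation invariance behind that fact.

The ratio $q$ is due to Fuller (1960). Kupka (1990) and Zelikin and Borisov (1994) showed that his pattern of switches persists locally under perturbations, and following such solutions backward from the accumulation point is standard in that theory. Lemma 2 uses an idea of Poincaré, now called the parameterization method [Cabré, Fontich and de la Llave (2003)]. The additional work here is to compute this parametrization for (2), continue it over the whole radius, and meet the condition at the origin.

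**Corollary.** *The support of $f_0$ is the ball $|x|\le R$. The function $g_0$ changes sign exactly once in each interval $(l_k,l_{k+1})$, $k\ge1$. In every dimension, $(R-l_{k+1})/(R-l_k)\to q$.*

*Proof.* By (9), $g_0(l_k)$ has sign $(-1)^{k-1}$, and $g_0$ is quadratic between consecutive knots. The limit follows from $\Phi'(0)=1$. □

## 3. The linear minimax risk

For a profile $K$ with $N=\int_0^RK^2u^{d-1}du$, define
$$h_N=\Big(\frac{4\sigma^2}{d\,\omega M^2N}\Big)^{1/(d+4)},\qquad\psi_K(x)=\frac r{\omega Nh_N^d}\,K\Big(\frac{|x|}{h_N}\Big).$$
By (4), $\psi_K$ integrates to one. For $f\in\mathscr F_M$, apply (4) to $g(u)=\pm\bar f(h_Nu)/(Mh_N^2)$. This bounds the absolute bias of $\psi_K$ by $(1-r)Mh_N^2$. The variance is $\sigma^2r^2/(\omega Nh_N^d)=r(1-r)M^2h_N^4$. Therefore
$$\rho(\psi_K)\le(1-r)M^2h_N^4 .\tag{12}$$
In the other direction, the Cauchy–Schwarz inequality gives, for any $\psi,f\in L_2$ and any $b$,
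$$\big(b-\langle\psi,f\rangle\big)^2+\sigma^2\|\psi\|^2\ge\frac{b^2}{1+\|f\|^2/\sigma^2}.\tag{13}$$
Let $\mathscr M^*$ be the minimax risk over $\mathscr F_M$ among all estimators. The lower bounds in the next theorem use the method of hardest one-dimensional subproblems of Donoho and Liu (1991).

**Theorem 4.** *The unique linear minimax kernel is $\psi_{g_0}$, and*
$$\mathscr M=\frac d{d+4}\,M^2\Big(\frac{4\sigma^2}{d\,\omega M^2J_d}\Big)^{4/(d+4)},\qquad e^{-r^2}\mathscr M\le\mathscr M^*\le\mathscr M .$$

*Proof.* (i) Let $b_0=Mh_{J_d}^2$. By Lemma 1, the minimizer of (1) with $b=b_0$ has squared norm $4\sigma^2/d$. So (13) gives $\rho(\psi)\ge(1-r)b_0^2$ for every $\psi$. By (12), $\psi_{g_0}$ attains this bound. It is the only minimizer because $\rho$ is strictly convex where it is finite.

(ii) Let $f$ be the minimizer of (1) with $b^2=(1-r)^rb_0^2$. Then $\|f\|^2=r\sigma^2$. Put equal prior mass on $f$ and $-f$, and let $\xi$ be standard normal. The Bayes risk is
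$$b^2e^{-r/2}\,\mathbb E\frac1{\cosh(\sqrt r\,\xi)}\ge\frac{b^2e^{-r/2}}{\mathbb E\cosh(\sqrt r\,\xi)}=b^2e^{-r}=\mathscr M\,(1-r)^{r-1}e^{-r}.$$
Finally, $(1-r)^{r-1}\ge e^{r(1-r)}$. □

To evaluate $J_d$ we compare $g_0$ with a profile that has only one interior knot. Fix a root $c\in(0,1)$ of the polynomial equation
$$\int_1^{2+c}(u-1)\big((u-2)^2-c^2\big)u^{d-1}du=0.\tag{14}$$
A root exists because the left side is positive at $c=0$ and negative at $c=1$. Let $\beta=1-c^2/2$ and
$$Q(u)=\begin{cases}\beta-u^2/2,&0\le u\le1,\\ \big((u-2)^2-c^2\big)/2,&1\le u\le2+c,\\ 0,&u\ge2+c.\end{cases}$$
Put $K_2(u)=Q(\sqrt\beta\,u)/\beta$ and $L_d=\int_0^\infty K_2^2u^{d-1}du$.

**Lemma 4.** *For every $d\ge1$, $K_2$ is a profile and $L_d\le J_d\le1.012\,L_d$. Moreover,*
$$\frac{2^{d+4}}{(d+4)^5}\le J_d\le\frac{6\cdot2^{d+4}}{d(d+1)(d+2)(d+3)(d+4)}.\tag{15}$$

*Proof.* Write $a=2-c$ and $a'=2+c$.

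(i) *The profile property.* Form $p$ as in (3) from $Q$ on $[0,a']$. Since $Q<0$ on $(a,a')$, we have $p<0$ on $[a,a')$. On $[0,a]$ the function $p$ is convex, and $p(1)=0$ by (14). So $p>0$ on $[0,1)$ and $p<0$ on $(1,a')$, which means that $Q''p=-|p|$. After rescaling, $K_2$ is a profile, and Theorem 2 gives $L_d\le J_d$.

(ii) *A bound on $c$.* Equation (14) says that $a$ is the mean of the density proportional to $(u-1)_+(a'-u)u^{d-1}$ on $[0,a']$. The function $(u-1)_+u^{-3/2}$ is nondecreasing on $[0,3]$. So $a$ is at least the mean of the density proportional to $(a'-u)u^{d+1/2}$, which is $a'(d+\frac32)/(d+\frac72)$. Rearranging,
$$\frac ca\le\frac1{d+3/2}.\tag{16}$$

(iii) *A lower bound.* On $[0,a]$ we have $Q(u)\ge(a^2-u^2)^2/(8a^2)$. For $1\le u\le a$ this follows from $Q(u)\ge(a-u)^2/2$. On $[0,1]$ it holds at both ends, and the difference of the two sides is concave in $u^2$. Consequently
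$$S:=\int_0^\infty Q^2u^{d-1}du\ge\frac{6a^{d+4}}{d(d+2)(d+4)(d+6)(d+8)}\ge\frac{6a^{d+4}}{(d+4)^5}.$$
By (16), $(a/2)^{d+4}\ge\big(1-\frac1{d+5/2}\big)^{d+4}\ge(5/7)^5>1/6$. Since $L_d=\beta^{-2/r}S\ge S$, the lower bound in (15) follows. The upper bound follows from $0\le g_1(u)\le(2-u)_+^2/2$ for $u\ge0$.

(iv) *Rounding the corner.* Let $\tilde Q=Q$ on $[0,2+c/\sqrt2]$, and $\tilde Q(u)=-(2+\sqrt2c-u)_+^2/2$ afterwards. Values and slopes agree at the junction, so the even extension of $\tilde Q$ lies in $\mathscr G$. Beyond the junction $\tilde Q\le Q\le0$, and direct integration gives
$$\int_0^\infty(\tilde Q^2-Q^2)\,du=\Big(\frac{23\sqrt2}{240}-\frac2{15}\Big)c^5<\frac{c^5}{450}.$$
Using $\tilde Q(\sqrt\beta\,u)/\beta$ in (2), we obtain
$$\frac{J_d}{L_d}-1\le\frac{c^5(2+\sqrt2c)^{d-1}}{450\,S}.\tag{17}$$
By (16), both $(d+4)c/a$ and $(2+\sqrt2c)/a=1+(1+\sqrt2)c/a$ are at most $(d+4)/(d+\frac32)$. By (iii), the right side of (17) is therefore at most
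$$\frac1{2700}\Big(\frac{d+4}{d+3/2}\Big)^{d+4}.$$
This expression decreases in $d$, and at $d=1$ it equals $32/2700<0.012$. □

**Theorem 5.** *As $d\to\infty$, uniformly in $M$ and $\sigma$, both $\mathscr M$ and $\mathscr M^*$ equal*
$$(1+o(1))\Big(\frac d{8\pi e}\Big)^2M^{2d/(d+4)}\sigma^{8/(d+4)}.$$

*Proof.* By (15), $J_d^{\,r}\to16$. Stirling's formula gives $\log\omega=-\frac d2\log\frac d{2\pi e}+O(\log d)$, so $\omega^{-r}\sim(d/(2\pi e))^2$. Substitute these in Theorem 4. □

This constant is one quarter of the constant in Theorem 7 of Young (2026), which concerns regression with the gradient condition imposed only at the point of estimation.

## 4. The relative efficiency of the Epanechnikov estimator

The function $K_1(u)=1-u^2/2$ on $[0,\sqrt2]$ is a profile, because $K_1''=-1$ and $p\ge0$. Its squared norm is
$$E_d=\int_0^{\sqrt2}K_1^2u^{d-1}du=\frac{2^{3+d/2}}{d(d+2)(d+4)}.$$
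The kernel $\psi_{K_1}$ is a spherical Epanechnikov kernel. Its optimality among nonnegative kernels is classical, and we include a proof for the present class.

**Theorem 6.** *The kernel $\psi_{K_1}$ minimizes $\rho$ among all nonnegative kernels. Its efficiency is $e_d=(E_d/J_d)^{4/(d+4)}$, and*
$$e_1>e_2>e_3>\cdots,\qquad\lim_{d\to\infty}e_d=\frac14 .$$
*For every $d$, the efficiency of $\psi_{K_2}$ is at least $1-0.048/(d+4)$, which exceeds $0.99$.*

*Proof.* (i) Let $\psi\ge0$ have $\rho(\psi)<\infty$. Its bias at $Mt^2g_1(|x|/t)\in\mathscr F_M$ stays bounded as $t\to\infty$. By monotone convergence, $\int\psi=1$. The absolute value of that bias is then at least $\int_{|x|\le t}\psi\,M|x|^2/2$. So the maximum absolute bias is at least $\int\psi\,M|x|^2/2$.

Now let $b=Mh_{E_d}^2$ and $f=(b-M|x|^2/2)_+$. Then $\|f\|^2=4\sigma^2/d$ and
$$0\le b-\langle\psi,f\rangle\le\int\psi\,M|x|^2/2 .$$
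By (13), $\rho(\psi)\ge(1-r)b^2$. By (12), $\psi_{K_1}$ attains this bound. Comparison with Theorem 4 gives the formula for $e_d$. Since $E_d^{\,r}\to4$ and $J_d^{\,r}\to16$, we have $e_d\to1/4$.

(ii) Put $\kappa_d=e_d^{-1/4}$, so that
$$J_d=\kappa_d^{d+4}E_d=\int_0^\infty(\kappa_d^2-u^2/2)_+^2\,u^{d-1}du .$$
Let $g$ be the minimizer of (2) in dimension $d+1$, and let $V(u)=g^2(u)-(\kappa_{d+1}^2-u^2/2)_+^2$. Then $\int_0^\infty Vu^d\,du=0$. Also $V\not\equiv0$, because by the Corollary $g$ has zeros in the interior of its support.

We have $V(u)<0$ exactly when $|g(u)|+u^2/2<\kappa_{d+1}^2$. The left side is nondecreasing on $[0,\infty)$, since $|g'(u)|\le u$. So there is $u_0>0$ such that $V<0$ on $[0,u_0)$ and $V\ge0$ afterwards. It follows that
$$0<\int_0^\infty V(u)(u-u_0)u^{d-1}du=-u_0\int_0^\infty Vu^{d-1}du .$$
Hence $J_d\le\int_0^\infty g^2u^{d-1}du<\kappa_{d+1}^{d+4}E_d$. Thus $\kappa_d<\kappa_{d+1}$, that is, $e_d>e_{d+1}$.

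(iii) By (12) and Lemma 4, the efficiency of $\psi_{K_2}$ is at least $(L_d/J_d)^r\ge1.012^{-r}\ge1-0.012\,r$. □

Solving (14) numerically and using the enclosure (17) gives the following rounded values. No proof above depends on them.

| $d$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $c$ | 0.333 | 0.299 | 0.270 | 0.222 | 0.148 |
| $J_d$ | 0.764 | 0.347 | 0.235 | 0.181 | 0.386 |
| $e_d$ | 0.99 | 0.97 | 0.95 | 0.90 | 0.77 |

The loss is larger when measured in sample size. Set $\sigma^2=1/n$. To match the risk of the linear minimax estimator, the best nonnegative kernel needs $n$ to be larger by the factor $J_d/E_d$. By (15), this factor is of exact order $2^{d/2}/d^2$. For the two-arc kernel $\psi_{K_2}$ the corresponding factor is at most $1.012$ in every dimension.
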